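# No Computable Rate Guarantees More Than Half the Message-Sum Capacity of a Classical-Quantum MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders wish to convey the sum of their messages, over a fixed finite field, through a finite memoryless classical-quantum multiple access channel. Time division gives a computable rate that is always at least half the message-sum capacity. We show that no computable rate improves on the constant one half in the worst case. For every $\epsilon\in(0,\frac14)$, no algorithm that is given a channel and a number $\Lambda$ can tell capacity at least $(1-\epsilon)\Lambda$ from capacity at most $(\frac12+\epsilon)\Lambda$. This holds already for classical channels with rational transition probabilities. Moreover, the nested coset rate of Atif, Padakandla and Pradhan misses a factor arbitrarily close to two, or more, on some channels, even when it is applied over every extension field and to any computable number of channel uses. The proof builds on the undecidability of subgroup tests.

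## I. Introduction

The capacity of a classical-quantum (CQ) point-to-point channel is given by a finite optimization [1], [2], and so is the capacity region of a CQ multiple access channel (MAC) [3]. Much less is known when the receiver wants only a function of the messages. Körner and Marton [4] and Nazer and Gastpar [5] showed that linear codes can deliver a sum without delivering its terms. Padakandla and Pradhan [6] treated arbitrary classical MACs with nested coset codes.

Atif, Padakandla and Pradhan [7] brought these codes to the CQ-MAC. They defined its message-sum capacity, derived a computable lower bound on it, and obtained sufficient conditions for reconstructing a sum of sources. The conditions were later weakened by adding unstructured codes [8]. On the converse side there are bounds for particular channels [9] and for particular code ensembles [10]. How close to capacity can further computable bounds be guaranteed to come?

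In this work we answer this question. The senders can always take turns, which achieves half the capacity. We prove that **for every $\alpha>\frac12$, every computable lower bound falls below $\alpha$ times the capacity on some classical MAC**. Likewise, no computable upper bound has a better worst-case ratio than the cut-set bound. These are worst-case statements, and the channels we build have very large alphabets.

Our starting point is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [11], [12]. The closest earlier work is [13], which converts the same tests into an additive gap for the quantum capacity. Uncomputability is also known for Gaussian networks [14] and channels with memory [15]. These works concern other capacities. Our gap must be multiplicative and as large as possible, so the converse has to apply to codes that are far from optimal. Its main tool (Theorem 1) borrows from two-source extraction [16], non-malleable extraction [17] and alternating extraction [18]. Unlike the usual statements in that literature, it allows the number of correlated evaluations to grow without bound over a fixed alphabet.

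Sec. II states the problem and Sec. III explains the idea. Sec. IV builds the main tool. Sec. V constructs and analyzes the channel, and Sec. VI draws the consequences.

## II. Preliminaries and Problem Statement

Logarithms are binary and $[n]=\{1,\dots,n\}$. For $Z$ with alphabet $\mathcal Z$, the *deficiency* is $\Delta(Z|\Theta)=\log|\mathcal Z|-H(Z|\Theta)$. We use three standard facts.

- **(F1)** If $Z\in[M]^m$, one can couple to it a uniform $\tilde Z$, independent of $\Theta$, that differs from $Z$ in at most $\sqrt{m\Delta(Z|\Theta)}$ places on average (Marton [19]).
- **(F2)** If two strings of $m$ blocks of $b$ bits differ in $d$ blocks on average, each has entropy at most $m+bd$ given the other.
- **(F3)** If a random set $S$ is independent of $(Z,\Theta)$ and contains each index with probability $p$, then $H(Z_S|S,\Theta)\ge pH(Z|\Theta)$ (Shearer).

The symbols $O$ and $o$ refer to a parameter $N\to\infty$. They are uniform in the block length $n$ and in the input distributions. All their rates, and all thresholds implied by "large", are computable from the fixed parameters.

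Fix a prime power $q$ and a CQ-MAC $(\rho_{x_1x_2})$ with finite inputs and finite-dimensional output. Its *message-sum capacity* $\mathscr C_q$ [7, Def. 3] is the supremum of the rates $\frac ln\log q$ at which the sum of two separately encoded messages in $\mathbb F_q^l$ can be decoded with vanishing error probability, for every sequence of message distributions.

**Definition 1.** Let
$$\mathscr R_n=\frac1n\sup\big[\min\{H(V_1),H(V_2)\}-H(V_1+V_2\mid\text{output of $n$ uses})\big].$$
The supremum is over all $l$ and all independent pairs $(V_1,X_1^n)$, $(V_2,X_2^n)$ with $V_1,V_2\in\mathbb F_q^l$.

This is the rate of [7, Def. 4], applied to $n$ uses and optimized over the fields $\mathbb F_{q^l}$. It is achievable [7, Lemma 1], a fact we need only for uniform $V_1,V_2$. Taking $V_1,V_2$ to be independent uniform messages, Fano's inequality gives
$$\mathscr C_q\le\sup_n\mathscr R_n.\tag{1}$$

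A real function of the channel is *computable* if an algorithm evaluates it to any requested accuracy on channels with rational entries. Let $\chi_\nu$ be the Holevo capacity of sender $\nu$, maximized over a constant input letter of the other sender. It is computable.

**Proposition 1.** $\frac12\min\{\chi_1,\chi_2\}\le\mathscr C_q\le\min\{\chi_1,\chi_2\}$.

*Proof.* For the lower bound, each sender transmits its message during half the block. For the upper bound, give the receiver one message. It then decodes the other, and the Holevo bound applies. ∎

Let $\mathbb B_t$ be the set of words of length at most $t$ in a free group on a finite nonempty set of generators. The identity is written $1$.

**Definition 2.** A *test* consists of the generators, a radius $r_0\ge1$, and a family $\mathcal A$ of subsets of $\mathbb B_{r_0}$. An *action* assigns to each generator a permutation of one nonempty finite set. A point $i$ *passes* if $\{u\in\mathbb B_{r_0}:u\cdot i=i\}\in\mathcal A$, and *fails* otherwise.

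**Proposition 2** ([11, Thms. 7.3–7.4], [12, Thm. 2.31]; see also [13, Prop. 2]). From a Turing machine one can compute a test and a rational $\lambda>0$ with the following property. If the machine halts, some action has no failing point. Otherwise, in every action at least a fraction $\lambda$ of the points fail.

The cited tests draw a random challenge. Here $\mathcal A$ consists of the sets that pass every challenge of positive probability.

## III. The Central Idea

Take a noiseless adder on $\mathbb F_q^N$. Each sender inputs a whole ball of symbols, indexed by words, and only the centre symbol enters the adder. The channel examines each sub-ball, or *window*, around the centre. From each pair of corresponding windows it computes a short nonlinear term, and it adds a random mixture of these terms as interference.

Suppose some action on $n$ points passes the test. The senders place data on the points, and at use $i$ they input the ball around $i$. Then only $n$ different windows occur in the block. The interference has little entropy, and coset codes attain almost the full rate of the adder.

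If no action comes close to passing, every family of valid balls contains far more windows than centres. We want the interference then to reveal the individual data, which limits the rate to one half.

The difficulty is that interference can be compressible even when no window repeats. For example, a polynomial applied to long algebraic-geometry codewords produces another codeword. We need a nonlinearity that only repetition can defeat. Sec. IV builds one by letting each sender, in turn, supply addresses into a table held by the other.

## IV. Distinct Inputs Yield Nearly Independent Seeds

**Definition 3.** Let an index set be split into $k$ ordered *tracks*, each of size at most $n$. Independent random arrays $x=(x_j)$ and $y=(y_j)$ over a finite set $\mathcal W$ are *$(k,\delta,N)$-admissible* if the following hold.

- **(A1)** Given the earlier entries of $x$ on its track, each $x_j$ has all point probabilities at most $2^{-\delta N}$. The same holds for $y$.
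- **(A2)** Let $\mathcal M$, a function of $(x,y)$, be a set of pairs $\{j,j'\}$ from different tracks with $x_j=x_{j'}$. Then $\mathcal M$ covers at most $2N^{-3/4}H(\mathcal M|y)$ indices on average.

Different tracks may be strongly dependent. Condition (A2) says only that equal entries cannot be located cheaply.

**Theorem 1.** Given positive integers $k,c$, rationals $\delta,\eta\in(0,1)$ and a power of two $M\ge2$, one can compute an integer $a$ with the following property. For every large square $N$ and every $\mathcal W$ with $\log|\mathcal W|\le cN$, one can compute a map $\zeta:\mathcal W^2\to[M]^T$, where $T=a\sqrt N$, such that
$$\Delta\big((\zeta(x_j,y_j))_j\,\big|\,x\big)\le\eta nT$$
for all $n$ and all $(k,\delta,N)$-admissible arrays.

We first analyze one table lookup. Let $A,B$ be disjoint sets of at most $m$ positions each. A *cell* is a pair $(j,i)$ with $j\in A\cup B$ and $i\in[M]$. A *table* $\xi$ stores $b$ bits in each cell, and $\xi_B$ is its part over $B$. An address string $s\in[M]^{A\cup B}$ *selects* the cells $(j,s_j)$, whose contents we write as $\xi[s_A]$ and $\xi[s_B]$.

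Consider partial matchings between $A$-cells and $B$-cells, chosen as a function of a variable $\Theta$. The *overlap* $\mathrm{ov}(s_A,s_B|\Theta)$ is the largest possible expected number of matched pairs with both cells selected.

**Lemma 1.** Let $g\ge2$ be an integer, let $M$ be large in terms of $g$, and let $b\ge g\log M$. Suppose $\xi$ is a function of $\Theta$ and
$$\Delta(s_A|\Theta),\ \Delta(s_B|\Theta)\le \frac m{g^4},\qquad \mathrm{ov}(s_A,s_B|\Theta)\le\frac m{g^2},\qquad\Delta(\xi_B)\le\frac{bm}g.$$
Then $\Delta(\xi[s_B]\mid\xi[s_A])\le15bm/g$.

*Proof.* Use (F1) to make each of $s_A,s_B$ exactly uniform given $\Theta$. The overlap becomes at most $3m/g^2$. By (F2), the deficiency in question changes by at most $2(m+bm/g^2)\le3bm/g$. Call its new value $\Delta_0$.

*Hybrids.* Given $\Theta$, draw $g^2$ independent uniform base strings in $[M]^A$. Form $g^3$ hybrids, each copying every position from an independently and uniformly chosen base string. For each hybrid, independently draw a $B$-address from the law of $s_B$ given $\Theta$ and that value of $s_A$. Each resulting address pair has the same joint law with $\Theta$ as $(s_A,s_B)$. Let $\Xi$ list all these strings, so that $H(\Xi)\le3g^3m\log M$.

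Let $\mu$ be the expected number of positions at which two of the $B$-addresses agree. Consider the entropy, given $\Xi$, of the contents of all selected $B$-cells. Revealing the cells selected by the base strings shows that it is at most
$$g^2mb+g^3(b|B|-\Delta_0).$$
On average at least $g^3|B|-g^6\mu/2$ distinct $B$-cells are selected. So this entropy is at least
$$b(g^3|B|-g^6\mu/2)-\Delta(\xi_B)-H(\Xi).$$
Hence $\Delta_0\le5bm/g+bg^3\mu/2$, and it suffices to prove $\mu\le14m/g^4$.

*Agreement.* Fix $\Theta$. For a $B$-cell $u$ and an $A$-cell $v$, let $\pi_{uv}$ be $M$ times the probability that both are selected. Let $f_u(s_A)$ be the conditional probability that $u$ is selected. At each position, two hybrids share their base string with probability $g^{-2}$ and are otherwise independent. Expand $f_u$ by degree in the Efron–Stein decomposition. Its mean is $1/M$, and $\sum_u\|f_u\|^2\le m$. Thus the expected agreement is
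$$\sum_u\sum_{d\ge0}g^{-2d}\|f_u^{=d}\|^2\le\frac mM+\frac{W}{g^2}+\frac m{g^4},\qquad W=\frac1M\sum_{u,v}\Big(\pi_{uv}-\frac1M\Big)^2 .$$

Put $\psi(\pi)=\pi\ln(M\pi)-\pi+1/M$. Conditioning a product law on an event of probability $1/M$ moves its marginals by a total divergence of at most $\ln M$. So every row and column of $(\psi(\pi_{uv}))$ sums to at most $\ln M$.

If $\pi\le M^{-1/2}$, Taylor's theorem gives $(\pi-1/M)^2\le2M^{-1/2}\psi(\pi)$. These entries contribute at most $2m\ln M/\sqrt M$ to $W$.

If $\pi>M^{-1/2}$, then $\psi(\pi)\ge\frac14\pi\ln M$. These entries therefore have row and column sums at most 4. By Birkhoff's theorem they form 4 times a convex combination of partial matchings. Their contribution to $W$ is at most $\sum\pi_{uv}\cdot(\pi_{uv}/M)$, which on average over $\Theta$ is at most 4 times the overlap.

Altogether $\mu\le13m/g^4+m/M+2m\ln M/\sqrt M\le14m/g^4$. ∎

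The second ingredient is a pair of random maps. The proof is in Appendix A.

**Lemma 2.** Fix positive integers $c,a'$, rationals $\delta,\alpha,\theta\in(0,1)$ and an integer $M\ge6/(\alpha\theta)$. Let $N$ be a large square and $\log|\mathcal W|\le cN$. Put $T=\sqrt N$, $L=\lceil3c/\theta\rceil\sqrt N$ and $d=\lceil4\log N\rceil$. One can compute maps
$$(z,s):\mathcal W^2\to\{0,1\}^d\times[M]^T,\qquad\mathrm{Ext}:\mathcal W\times\{0,1\}^d\to\{0,1\}^{a'\sqrt N}$$
with the following properties.

- **(R1)** If $X,Y$ are independent with point probabilities at most $2^{-\delta N}$, then $(z,s)(X,Y)$ has deficiency $o(1)$ given $X$, and also given $Y$. For an independent uniform $\tilde z$, $\Delta(\mathrm{Ext}(X,\tilde z))=o(1)$.

For $\mathbf y\in\mathcal W^L$, write $C_{\mathbf y}(x)=\{(l,t,s(x,y^l)_t)\}\subset[L]\times[T]\times[M]$. Suppose the entries of $\mathbf y$ are distinct.

- **(R2)** If $|\Phi|\le LT/\alpha$, fewer than $N^2$ words $x$ satisfy $|C_{\mathbf y}(x)\cap\Phi|\ge\theta LT$.
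- **(R3)** For every $\mathbf y'\in\mathcal W^L$ and partial injection $\tau$ of $[L]\times[T]\times[M]$, fewer than $2N^2$ words $x$ have some $x'\ne x$ with $|C_{\mathbf y}(x)\cap\tau(C_{\mathbf y'}(x'))|\ge\theta LT$.

*Proof of Theorem 1.*

*Parameters.* Put $M_{2k}=M$ and $\eta_{2k}=\eta$. For $t=2k-1,\dots,1$, choose in turn:

- an integer $g_t\ge17k^2\log M_{t+1}/\eta_{t+1}$, and $\eta_t=1/(18g_t^4)$;
- a power of two $M_t\ge3g_t^2$, large enough for Lemma 1;
- a multiple $b_t$ of $\log M_{t+1}$ with $b_t\ge g_t\log M_t$.

At $t=1$, put $\alpha=1/(6g_1^2)$, $p=\alpha\delta/c$ and $\theta=p\alpha/8$, and also require $M_1\ge6/(\alpha\theta)$. Let $T_1=\sqrt N$ and $T_{t+1}=T_tb_t/\log M_{t+1}$.

*The map.* Let $(z,s^1)$ and Ext come from Lemma 2 with alphabet $[M_1]$ and $a'$ large enough. Write $o_t=y$ for odd $t$ and $o_t=x$ for even $t$. At index $j$, read a prefix of $\mathrm{Ext}((o_t)_j,z_j)$ as a table with $T_t$ positions, $M_t$ cells per position and $b_t$ bits per cell. Look up the addresses $s^t_j$, and parse the result as $s_j^{t+1}\in[M_{t+1}]^{T_{t+1}}$. Set $\zeta=s^{2k}$.

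We prove by induction that
$$\Delta(s_A^t|o_t)\le\eta_tnT_t\quad\text{for every union $A$ of at most $t$ tracks.}\tag{2}$$
The case $t=2k$ is the theorem.

*One track.* By (A1), (R1) and the chain rule, $(z,s^1)$ has deficiency $o(n)$ on each track, given either $x$ or $y$. This proves (2) for $t=1$.

By (F1), changing $o(n)$ of the $z_j$ on a track makes them uniform and independent of $o_t$. With these seeds, the tables on that track have deficiency $o(n)$, again by (R1) and the chain rule. By (F2), the true tables on the track have deficiency $o(n\sqrt N)$.

*Induction step.* Let $A$ be a union of at most $t$ tracks and $B$ a further track. We apply Lemma 1 with $m=knT_t$ and $\Theta=(o_t,z)$. The condition on $\xi_B$ has just been checked. The conditions on $s_A$ and $s_B$ follow from (2), since $H(z)=O(n\log N)$.

If $t\ge2$, then (2) also applies to $A'\cup B$ for each track $A'\subset A$. Jointly uniform addresses on $A'\cup B$ have overlap at most $nT_t/M_t$. Using (F1) and summing over $A'$,
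$$\mathrm{ov}(s_A^t,s_B^t|\Theta)\le m\big(1/M_t+\sqrt{2\eta_t}+o(1)\big)\le m/g_t^2 .$$
The overlap for $t=1$ is bounded below. By Lemma 1 and the chain rule, $s^{t+1}$ has deficiency at most $15k^2nb_tT_t/g_t$ on any union of at most $t+1$ tracks.

Finally, $s^{t+1}$ is a function of $(o_t,z,s^t)$, and $o_t$ is independent of $o_{t+1}$. So
$$I(s^{t+1};o_{t+1})\le H(z,s^t)\le2knb_tT_t/g_t.$$
The choice of $g_t$ now gives (2) for $t+1$.

*Overlap at the first stage.* Here $A$ and $B$ are single tracks. Write $T=T_1$, and let $\tau(y,z)$ be an optimal matching. Call a matched pair with both cells selected a *hit*.

First consider hits between indices with $x_j=x_{j'}$. For each $j\in B$ having one, put the pair $\{j,j'\}$ of its first such hit into $\mathcal M$. Given $y$, the set $\mathcal M$ is determined by $(z,s^1)$ and one number in $\{0,\dots,T\}$ per index. Thus $H(\mathcal M|y)=O(n\sqrt N)$. By (A2), these hits number $o(nT)$ on average.

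Now keep $x$ and draw $L$ independent copies $y^1,\dots,y^L$, each with its own $z^l$ and matching. Let $w_{jj'}$ count the hits between $j\in B$ and $j'\in A$ over all copies if $x_j\ne x_{j'}$, and let it be zero otherwise. The sum $w_j=\sum_{j'}w_{jj'}$ is at most $LT$. Call $j$ *rich* if $w_j\ge\alpha LT$. We show that rich entries can be guessed cheaply.

Let $P$ contain each index of $A$ independently with probability $p$, and put $\Gamma=((y^l,z^l)_l,P,x_P)$. Then
$$I(x;\Gamma)\le Lknd+pncN=(\alpha\delta+o(1))nN.\tag{3}$$
Let $\Phi_j$ consist of the cells of $j$, over all copies, that are matched to selected cells of indices in $P$. It is determined by $\Gamma$. Since $\sum_j|\Phi_j|\le nLT$, at most $\alpha n$ indices have $|\Phi_j|>LT/\alpha$. By (A1), the words $y_j^1,\dots,y_j^L$ are distinct except with probability $o(1)$. Give the indices that are exceptional in either way an empty list.

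For every other $j$, form a list $\mathcal L_j(\Gamma)$. Include the words counted in (R2) for $\Phi_j$. Also include the words counted in (R3) for each of the at most $LTM_1$ indices $j'$ that have a cell matched to a cell of $j$. The list has size $O(N^3)$.

Suppose $j$ is rich and not exceptional. If some $w_{jj'}\ge\theta LT$, then $x_j\in\mathcal L_j$. The same holds if $\sum_{j'\in P}w_{jj'}\ge\theta LT$. For any rich $j$ with all $w_{jj'}<\theta LT$, this last sum has mean $pw_j$ and variance at most $p\theta LTw_j$ over the choice of $P$. By Chebyshev's inequality it is at least $pw_j/2\ge\theta LT$ with probability at least $\frac12$. Therefore
$$\tfrac12\,\mathbb E\,\#\{\text{rich }j\}\le\sum_{j\in B}\mathbb P(x_j\in\mathcal L_j)+(\alpha+o(1))n.$$

By (A1) and data processing for divergence,
$$I(x_j;\Gamma\mid x_{j'}:j'\in B,\ j'<j)\ge\mathbb P(x_j\in\mathcal L_j)\,(\delta N-O(\log N))-1.$$
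Summing and using (3) gives $\sum_j\mathbb P(x_j\in\mathcal L_j)\le(\alpha+o(1))n$. So at most $(4\alpha+o(1))n$ indices are rich on average. The overlap is at most $(5\alpha+o(1))nT\le m/g_1^2$. ∎

## V. Decoding the Sum over a MAC Built from a Test

Let $h$ be a positive multiple of $r_0$. A *labelling* is a map $x$ from $\mathbb B_{2h}$ to some set. Its *centre* is $x(1)$. For $w\in\mathbb B_h$, its *window* $x^w$ is the map $u\mapsto x(uw)$ on $\mathbb B_h$. Every window contains the centre, at $u=w^{-1}$.

**Definition 4.** A labelling is *valid* if both of the following hold.

1. For every generator or inverse generator $s$, $x(w)=x(w')$ implies $x(sw)=x(sw')$ whenever all four are defined.
2. For every $w\in\mathbb B_h$, $\{u\in\mathbb B_{r_0}:x(uw)=x(w)\}\in\mathcal A$.

Validity depends only on which labels are equal. The next lemma is proved in Appendix B.

**Lemma 3.** Suppose that in every action on at most $n|\mathbb B_h|$ points, at least a fraction $\lambda$ of the points fail. Then any family of at most $n$ valid labellings has at least $\big(1+\frac{\lambda}{3|\mathbb B_{r_0}|}\big)^{h/r_0}$ times as many distinct windows as distinct centres.

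*The channel.* Fix a test and rationals $\lambda>0$ and $\epsilon\in(0,\frac14)$. Take a power of two $J\ge6/\epsilon$, and choose $h$ so that the factor in Lemma 3 is at least $2J^3$. Put
$$K=2J^2,\qquad r=J^2|\mathbb B_{2h}|,\qquad k=rK,\qquad\Lambda=N\log q.$$
Each sender inputs a labelling with values in $\mathbb F_q^N$. Let $\mathcal W$ consist of the pairs (window, tag) with tag in $\{0,\dots,k\}$. Actual windows have tag 0, and the other tags serve only in the analysis. Take $\zeta$ from Theorem 1 with
$$\delta=1/J,\qquad\eta=1/(J^2K),\qquad M=J2^{|\mathbb B_h|},\qquad c=\lceil|\mathbb B_h|\log q+\log(k+1)\rceil.$$
Let $N$ be large with $aJ$ dividing $\sqrt N$. Cut each $\sigma\in\mathbb F_q^N$ into equal blocks $\sigma[t,e]$, for $t\in[T]$ and $e\in[J]$.

For windows $x,y$, read the *seed* $\zeta(x,y)$ as $(e_t,v_t)_{t\in[T]}$, with $e_t\in[J]$ and $v_t\in\{0,1\}^{\mathbb B_h}$. Define
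$$\gamma(x,y)=\Big(\sum_{u\in\mathbb B_h}v_t(u)\,x(u)[t,e_t]\Big)_{t\in[T]}\in\mathbb F_q^{N/J}.\tag{4}$$
On inputs $x_1,x_2$, let $G=(\gamma(x_1^w,x_2^w))_{w\in\mathbb B_h}$ and $D_2=x_2(1)$. Let $D_1=x_1(1)$ if $x_1$ is valid, and $D_1=0$ otherwise. The channel draws a uniform matrix $Q$ over $\mathbb F_q$, and outputs $Q$ together with
$$Y=D_1+D_2+QG\in\mathbb F_q^N .$$

**Lemma 4.** For large $N$, this channel has the following properties.

(a) If some action has no failing point, then $\mathscr C_q\ge(1-\epsilon)\Lambda$.

(b) For every $n$ that satisfies the hypothesis of Lemma 3, $\mathscr R_n\le(\frac12+\epsilon)\Lambda$.

*Proof of (a).* Let the action be on $[n]$. Take $V_\nu$ uniform on $(\mathbb F_q^N)^n$, and let sender $\nu$ input $u\mapsto V_\nu(u\cdot i)$ at use $i$. Window $w$ at use $i$ equals window $1$ at use $w\cdot i$. Hence $H(G^n)\le n\Lambda/J$.

Sender 1's input at use $i$ is valid unless $V_1$ takes equal values at two points of $\mathbb B_{2h}\cdot i$. This has probability at most $|\mathbb B_{2h}|^2q^{-N}$. So the invalid uses and their centres have entropy $O(n)$. Together with $G^n$ and the output, they determine $V_1+V_2$. The rate in Definition 1 is therefore at least $(1-1/J)\Lambda-O(1)$.

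*Proof of (b).* Fix independent pairs $(V_\nu,X_\nu)$ for $n$ uses, and put $U=V_1+V_2$. Let $R$ be the bracket in Definition 1. We may assume $R\ge0$.

*Step 1: Exposed uses.* Put $F_i=(D_{1i}+D_{2i},G_i)$. Two different values of $F_i$ give the same $Y_i$ with probability at most $2^{-\Lambda}$. So for each value $(u,f)$ of $(U,F)$,
$$\mathbb E_Q\,\mathbb P\big(Y=Y(f,Q)\mid U=u,Q\big)\le\sum_{E\subset[n]}\mathbb P(F_E=f_E|u)\,2^{-\Lambda|E^c|}.$$
Let $E=E(U,F)$ index the largest term, and put $\hat F=(E,F_E)$. Jensen's and Gibbs' inequalities give
$$H(Y|U,Q)\ge H(F_E|U,E)+\Lambda\mathbb E|E^c|-n\ge H(\hat F|U)+\Lambda\mathbb E|E^c|-2n.$$
Also $H(Y|Q)$ is at most $n\Lambda$, and at most $H(\hat F)+\Lambda\mathbb E|E^c|$. Hence
$$I(U;Y,Q)\le\min\{n\Lambda-H(\hat F|U),\ I(U;\hat F)\}+2n.$$
By independence of the senders, $R\le I(U;Y,Q)-I(U;V_\nu,X_\nu)$ for $\nu=1,2$. Use the first term of the minimum with $\nu=1$ and the second with $\nu=2$. With $S=(E,D_{1E},G_E)$, this yields
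$$R\le n\Lambda-I(X_1;\hat F)+2n,\qquad R\le H(\hat F|X_2)+2n\le H(S)+2n.$$

By (4), $S$ is a function of $X_1$, $E$ and the seeds. The seeds have $O(n\sqrt N)$ bits, so $I(S;\hat F)\le I(X_1;\hat F)+o(nN)$. Since $(E,G_E)$ is part of both $S$ and $\hat F$, we obtain
$$H(E,G_E)\le n\Lambda+o(nN),\tag{5}$$
$$2R\le n\Lambda+H(D_{1E}|\hat F)+o(nN).\tag{6}$$
It remains to show that $H(D_{1E}|\hat F)$ is small.

*Step 2: Fixing the repetitions.* Consider functions $\Theta$ of $X_1$ that determine which labels are equal within each use. Let $\mathsf n(\vartheta)$ be the number of distinct random variables among sender 1's windows, conditionally on $\Theta=\vartheta$. Variables are identified when they are almost surely equal.

Choose $\Theta$ to minimize $H(\Theta)+N^{3/4}\,\mathbb E\,\mathsf n(\Theta)$. Comparison with the coarsest choice gives $H(\Theta)=o(nN)$. By minimality, for every $\vartheta$ and every function $\Pi$ of $X_1$,
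$$\text{conditioning further on $\Pi$ lowers $\mathsf n(\vartheta)$ by at most $N^{-3/4}H(\Pi|\vartheta)$ on average.}\tag{7}$$
Steps 3–5 are conditional on $\Theta=\vartheta$. The inputs $X_1,X_2$ remain independent.

*Step 3: Private windows.* Regard sender 1's valid inputs as labellings whose labels are random variables. They are still valid, because $\vartheta$ fixes their equality patterns. At most $n/J$ variables are the centre of more than $J$ valid uses. Let $\mathcal I$ be the set of valid uses whose centre is not one of these.

By Lemma 3, each $\mathcal I'\subset\mathcal I$ has at least $2J^3|\mathcal I'|/J=K|\mathcal I'|$ distinct window variables. Hall's theorem gives words $w(i,\kappa)$, for $i\in\mathcal I$ and $\kappa\in[K]$, such that all the variables $X_{1i}^{w(i,\kappa)}$ are distinct.

*Step 4: Tracks.* Give each use $i$ an independent uniform number in $[0,r)$. Group the uses by integer part and order each group by value. Let $P_i$ be the set of predecessors of $i$ in its group. Say that a set $P$ *predicts* $i$ for sender $\nu$ if the realized centre of $X_{\nu i}$ has conditional probability above $2^{-N/J}$ given $X_{\nu,P\setminus\{i\}}$. Call $i$ *stale* for that sender if $P_i$ predicts it.

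Draw $J$ further independent sets, each by choosing a density uniformly in $[0,1/r]$ and sampling uses with that density. After removing $i$, these sets and $P_i$ are independent and identically distributed. So the probability that $P_i$ alone predicts $i$ is at most $1/(J+1)$.

We describe a sender's stale centres in three parts: its inputs on the $J$ sets, a list index for each centre that they predict, and the other stale centres in full. Each part costs at most $n\Lambda/J+O(n)$ bits on average. We can thus fix the groups and their orders so that
$$H(\text{both senders' stale uses and stale centres})\le6n\Lambda/J+O(n).\tag{8}$$

Take as indices the pairs $j=(i,\kappa)\in\mathcal I\times[K]$, with one track for each group and each $\kappa$. Let $x_j=X_{1i}^{w(i,\kappa)}$ if $i$ is not stale for sender 1. Otherwise let $x_j$ be a *dummy*: an independent uniform window, tagged with the number of its track. Define $y_j$ in the same way from sender 2.

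Condition (A1) holds even given the sender's inputs on $P_i$ and the earlier dummies, because a window contains its centre. For (A2), note that equal entries on different tracks must be actual windows. Fix $y$ and the dummy draws, so that $\mathcal M$ is a function of $X_1$. By Step 3, revealing $\mathcal M$ lowers $\mathsf n$ by at least half the number of indices covered. So (7) implies (A2), and Theorem 1 applies.

*Step 5: The interference reveals the centres.* Let $\Xi$ consist of $E$ and the two sets of stale uses. Let $E'$ be the set of uses in $E\cap\mathcal I$ that are stale for neither sender. For $i\in E'$, the seeds $\zeta(x_j,y_j)$ are those used by the channel.

Since $y$ is independent of $(X_1,x)$ and $H(\Xi)\le3n$, the seed array has deficiency at most $\eta nT+3n$ given $(X_1,\Xi)$. By (F1), it differs in at most $(1/J+o(1))nT$ positions on average from a uniform array $\tilde\zeta$ independent of $(X_1,\Xi)$.

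Let $\tilde G_\kappa$ be given by (4) on sender 1's windows $w(i,\kappa)$, $i\in E'$, but with the seeds $\tilde\zeta$. Write $\tilde G=(\tilde G_\kappa)_\kappa$. By (F2),
$$H(\tilde G|G_E,\Xi)\le n\Lambda/J+o(nN).\tag{9}$$

Fix $\kappa$ and put $O=(\tilde G_{<\kappa},\Xi,\tilde\zeta_{\ne\kappa})$. The seeds $\tilde\zeta_\kappa=(e,v)$ are uniform and independent of $(X_1,O)$. Flipping the coefficient of the centre in every $v_t$, at every use, preserves their law. The values of $\tilde G_\kappa$ before and after the flip together determine the centre blocks $D_{1i}[t,e_t]$, $i\in E'$. Each block of $D_{1E'}$ is among these with probability $1/J$. By subadditivity and (F3),
$$H(\tilde G_\kappa|O,\tilde\zeta_\kappa)\ge\frac1{2J}H(D_{1E'}|O)\ge\frac1{2J}H(D_{1E'}|\tilde G,\Xi,\tilde\zeta).$$
Summing over the $K=2J^2$ values of $\kappa$ gives $H(D_{1E'}|\tilde G,\Xi,\tilde\zeta)\le H(\tilde G|\Xi)/J$. With (9) and $H(\tilde\zeta)=o(nN)$,
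$$H(D_{1E'}|G_E,\Xi)\le\frac1JH(G_E|\Xi)+\frac{2n\Lambda}J+o(nN).\tag{10}$$

*Step 6: Collecting the bounds.* Average over $\vartheta$. Given $\hat F$, describe $\Theta$ and then each $D_{1i}$, $i\in E$, as follows.

- At invalid uses, $D_{1i}=0$.
- The valid uses outside $\mathcal I$ cost at most $n\Lambda/J$ in total.
- The stale uses are covered by (8), since $F_i$ contains $D_{1i}+D_{2i}$.
- The uses in $E'$ cost at most $3n\Lambda/J+o(nN)$, by (5) and (10).

So $H(D_{1E}|\hat F)\le10n\Lambda/J+o(nN)$. By (6), $R\le(\frac12+\frac5J+o(1))n\Lambda\le(\frac12+\epsilon)n\Lambda$. ∎

We can now state the main result.

**Theorem 2.** Fix a prime power $q$ and a rational $\epsilon\in(0,\frac14)$. From a Turing machine one can compute an integer $N$ and a classical two-sender MAC, with finite alphabets and rational transition probabilities, such that
$$\mathscr C_q\ge(1-\epsilon)N\log q\ \text{ if the machine halts},\qquad\mathscr C_q\le(\tfrac12+\epsilon)N\log q\ \text{ otherwise.}$$

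*Proof.* Build the channel from the test and the number $\lambda$ of Proposition 2. If the machine halts, apply Lemma 4(a). Otherwise Lemma 4(b) holds for every $n$, and (1) applies. ∎

## VI. Limits of Arbitrary Computable Bounds

**Corollary 1.** Fix $q$ and a rational $\alpha>\frac12$.

1. Every computable lower bound $\underline{\mathscr C}$ on $\mathscr C_q$ satisfies $\underline{\mathscr C}<\alpha\mathscr C_q$ on some classical MAC.
2. Every computable upper bound $\overline{\mathscr C}$ satisfies $\mathscr C_q<\alpha\overline{\mathscr C}$ on some classical MAC.
3. For every computable integer-valued function $n_0$ of the channel, some classical MAC has $\mathscr R_n<\alpha\mathscr C_q$ for all $n\le n_0$.

By Proposition 1, the constant $\frac12$ in parts 1 and 2 is best possible.

*Proof.* Choose $\epsilon$ with $\alpha(1-\epsilon)>\frac12+\epsilon$. A lower bound violating part 1 would separate the two cases of Theorem 2, and so decide the halting problem. If $\overline{\mathscr C}$ violated part 2, then $\alpha\overline{\mathscr C}$ would violate part 1.

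For part 3, take a machine and its channel. Search all actions on at most $n_0|\mathbb B_h|$ points for one in which less than a fraction $\lambda$ of the points fail. This finite search never succeeds for a nonhalting machine. Since halting is undecidable, it also fails for some halting machine. For that machine, Lemma 4(a) holds, and Lemma 4(b) holds for all $n\le n_0$. ∎

**Remark.** Part 3 places no bound on the size of the auxiliary field. Coset codes do attain the high rate in Lemma 4(a), once they are applied to blocks as long as the passing action. It is this block length that has no computable bound.

## Appendix A: Existence of the Random Maps

*Proof of Lemma 2.* Choose all values of the maps independently and uniformly. Put $S=\lfloor2^{\delta N}\rfloor$. A law with point probabilities at most $2^{-\delta N}$ is a mixture of uniform laws on sets of size $S$. The outputs have $O(\sqrt N)$ bits. So for (R1) it suffices that, for these uniform laws, the average total variation distance from uniform is at most $1/N$.

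For $(z,s)$, fix the two sets, and fix a distinguishing event for each value of the conditioning variable. Hoeffding's inequality bounds the failure probability by $e^{-2S^2/N^2}$, and there are $\exp(S\,2^{O(\sqrt N)})$ choices. For Ext, the bound is $e^{-2SN^2}$, against at most $2^{cNS+2^{a'\sqrt N}}$ choices. Both union bounds tend to zero.

Next fix $x$, $\mathbf y$ and $\Phi$ as in (R2). The size of $C_{\mathbf y}(x)\cap\Phi$ is a sum of independent indicators with mean at most $LT/(\alpha M)\le\theta LT/6$. By Chernoff's bound, it reaches $\theta LT$ with probability at most $2^{-\theta LT}\le2^{-3cN}$.

If (R3) fails, we can greedily choose $N^2$ offending pairs $(x_i,x_i')$ in which $x_i$ differs from $x_i'$ and from all words of earlier pairs. For a fixed such sequence, expose the rows of $s$ in the order $x_1',x_1,x_2',x_2,\dots$. The row of each $x_i$ is new when exposed, and $|\tau(C_{\mathbf y'}(x_i'))|\le LT$. So all the pairs offend with probability at most $2^{-3cN^3}$. There are at most $2^{2cN^3}$ sequences and $2^{O(N^{3/2})}$ choices of $(\mathbf y,\mathbf y',\tau)$. The same count, with $\Phi$ in place of $(\mathbf y',\tau)$, handles (R2).

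Suitable maps therefore exist for large $N$. The conditions used are finite, so exhaustive search finds them. ∎

## Appendix B: Growth of the Number of Windows

The argument is of Følner and Morse–Hedlund type: slow growth produces a nearly closed finite structure.

*Proof of Lemma 3.* Write $x_t^w$ for the restriction of $x^w$ to $\mathbb B_t$. Let $\Omega(a,t)$ be the set of all $x_t^w$ with $x$ in the family and $w\in\mathbb B_a$. Put $n_t=|\Omega(t,t)|$, so that $n_0$ counts centres and $n_h$ counts windows. Let $\lambda'=\lambda/(3|\mathbb B_{r_0}|)$ and $t'=t+r_0\le h$. For a nonempty family, it suffices to refute $n_{t'}\le(1+\lambda')n_t$.

Assume this inequality and let $\Omega=\Omega(t',t)$. Restriction maps $\Omega(t',t')$ onto $\Omega$, and $n_t\le|\Omega|\le n_{t'}\le n|\mathbb B_h|$. Call an element of $\Omega$ *simple* if it has exactly one preimage. The other elements have at most $2\lambda'n_t$ preimages in total.

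For a generator $s$, draw an edge from $x_t^w$ to $x_t^{sw}$ whenever $w,sw\in\mathbb B_{t'}$ and both ends are simple. The unique preimage of either end determines the other end. So these edges form a partial bijection, which we extend to a permutation of $\Omega$. This defines an action.

For each $\omega\in\Omega(t,t)$, fix a representation $\omega=x_t^w$ with $w\in\mathbb B_t$. Call $\omega$ *good* if $x_t^{uw}$ is simple for all $u\in\mathbb B_{r_0}$. The pair $(u,x_{t'}^{uw})$ determines $\omega$, so at most $2\lambda'|\mathbb B_{r_0}|n_t$ of these elements are not good.

If $\omega$ is good, then $u\cdot\omega=x_t^{uw}$ for all $u\in\mathbb B_{r_0}$. By the first condition of validity, this equals $\omega$ exactly when $x(uw)=x(w)$. By the second condition, $\omega$ passes. At most $\lambda'n_t$ points of $\Omega$ lie outside $\Omega(t,t)$. The failing fraction is thus at most $\lambda'(1+2|\mathbb B_{r_0}|)<\lambda$, a contradiction. ∎
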